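# Which Directions Can Be Dropped? Optimal Hardness of Sparse Design for Affine Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust linear program whose uncertainty set is generated by $N$ directions in $\mathbb R^p$ may owe its optimal value to only a few of them. We determine how well a polynomial time algorithm can find those few. Two elementary rules are available. Duality retains at most $p$ directions, and when $B$ directions suffice, a blind block test drops about $N/B$. We prove that both rules are optimal unless $P=NP$: the first exactly, and the second up to a factor $N^\varepsilon$ for every polynomial budget $B=N^\kappa$. In particular, even when $N^\varepsilon$ directions recover the full robust value, it is NP-hard to select $99\%$ of the dictionary and raise the value above its nominal level at all. The reduction is deterministic and does not use the PCP theorem. It also gives the optimal inapproximability exponents for smallest infeasible subsystems, sparsest nonnegative solutions, feature selection for linear separators, and minimum error halfspaces.

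## 1 Introduction

Chumpitaz-Flores, Duong, Borrero and Hua (2026) ask which members of a finite dictionary of perturbations must be kept to reproduce the full robust model. They select directions by maximizing a submodular coverage score, show that $1-1/e$ is the best achievable ratio for that score, and bound the loss in robust value after selection. The complexity of preserving the robust value itself is left open. This paper asks: if a small subset recovers the full value, how small a subset can an efficient algorithm find?

We answer this question for robust linear programs. There the value of any proposed subset is computable in polynomial time, so all of the difficulty lies in selection. In the worst case, the existence of a very small sufficient subset turns out to give almost no help.

| Promise | Possible in polynomial time | NP-hard |
|---|---|---|
| $p^\varepsilon$ directions suffice | keep $p$ and lose nothing | keep $p-1$ and recover anything |
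| $N^\kappa$ directions suffice | drop $\lfloor N/(N^\kappa+1)\rfloor$ and lose nothing | drop $N^{1-\kappa+\varepsilon}$ and recover anything |

Exact scenario selection was known to be NP-hard (Goerigk and Kurtz, 2025). For the closely related sparsity problems on real linear systems, the strongest earlier inapproximability factors known to us are subpolynomial, of the form $2^{\log^{1-\varepsilon}N}$ (Arora et al., 1997; Amaldi and Kann, 1998; Amaldi et al., 2003). Our proof combines the local distributions of Sherali and Adams (1990) with the lossless expanders of Guruswami, Umans and Vadhan (2009). Appendix A describes these and other antecedents.

**Contributions.**

- **Conceptually:** We locate the computational limit of sparse design, both in the dictionary size and in the dimension. The limit applies to every selection rule, whatever surrogate it uses.
- **Technically:** We construct a linear program whose sparse solutions can be decoded into solutions of an NP-complete problem, even when they are almost as large as the program itself.
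- **Beyond robust optimization:** We raise the hardness factors of four classical problems on linear systems and classifiers to nearly linear, which is optimal.

## 2 Problem Setup and Baselines

### 2.1 Atomic Sets and Robust Linear Programs

We use the linear programming template of Chumpitaz-Flores et al. (2026). An instance consists of a dictionary $d_1,\dots,d_N\in\mathbb Q^p$, a radius $r>0$, a nonempty bounded polyhedron $X$ given by inequalities, and an affine cost $c_0+Cu$. All data are rational. For $S\subseteq[N]$, put

$$
U_S(r)=\Big\{\sum_{i\in S}\alpha_id_i:\ \alpha\ge0,\ \sum_{i\in S}\alpha_i\le r\Big\},
\qquad
z_S=\min_{x\in X}\ \max_{u\in U_S(r)}(c_0+Cu)^\top x .
$$

The value $z_S$ is nondecreasing in $S$ and is computed by one linear program.

### 2.2 Sufficient Subsets

A subset $S$ is *sufficient* if $z_S=z_{[N]}$. Let $B^\star$ be the smallest size of a sufficient subset. An instance is *normalized* if $z_\emptyset=0$ and $z_{[N]}=1$. In a normalized instance, $z_S$ is the fraction of the cost of robustness that $S$ captures.

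**Proposition 2.1 (Two elementary rules).** In polynomial time one can find:

- (a) a sufficient subset with at most $p$ elements;
- (b) given an integer $B\ge B^\star$, a sufficient subset that omits at least $\lfloor N/(B+1)\rfloor$ directions.

*Sketch (full proof in App. C.1).* For (a), apply Carathéodory's theorem to an optimal dual perturbation. For (b), split the dictionary into $B+1$ blocks and try deleting each one. ∎

## 3 Optimality of the Elementary Rules

Throughout, constants are fixed first, and instances are taken large in terms of them. All reductions are deterministic.

### 3.1 The Threshold in the Dictionary Size

**Theorem 3.1 (The block test is optimal).** Fix $0<\varepsilon<\kappa<1$. For normalized instances, it is NP-hard to distinguish the following cases.

- **Yes:** some $S$ with $|S|\le N^\kappa$ has $z_S=1$.
- **No:** every $S$ with $|S|\le N-N^{1-\kappa+\varepsilon}$ has $z_S=0$.

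This holds even when $c_0=0$, $p=N$, and the dictionary is the standard basis.

*Sketch (full proof in App. C.6).* Section 4 constructs a polytope that either contains a very sparse vector, or consists of vectors that place noticeable mass on tiny coordinates. A short random walk keeps a sparse vector sparse, but spreads mass of the second kind over almost all coordinates. Duality turns this difference into the stated values. ∎

### 3.2 The Threshold in the Dimension

**Theorem 3.2 (The duality bound is optimal).** Fix $\varepsilon\in(0,1)$. For normalized instances with $N\le p^{1+\varepsilon}$, it is NP-hard to distinguish the following cases.

- **Yes:** some $S$ with $|S|\le p^\varepsilon$ has $z_S=1$.
- **No:** every $S$ with $|S|\le p-1$ has $z_S=0$.

This holds even when $c_0=0$, $C=I$, $r=1$ and $X=\{1\}\times[-1,1]^{p-1}$. Under the Exponential Time Hypothesis (ETH), no polynomial time algorithm makes the distinction even when $p^\varepsilon$ is replaced by $(\log p)^{O_\varepsilon(1)}$.

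*Sketch (full proof in App. C.7).* Project the columns of the system from Section 4 by an explicit map that creates no new dependence among any $p-1$ of them. ∎

### 3.3 Approximation Guarantees

**Corollary 3.3 (Inapproximability of sparse design).** Fix $\varepsilon\in(0,1)$. Unless $P=NP$, no polynomial time algorithm does either of the following:

- (a) approximate $B^\star$ within a factor $N^{1-\varepsilon}$, or within a factor $p^{1-\varepsilon}$;
- (b) on every normalized instance with $B^\star\le N^\varepsilon$, return $S$ with $|S|\le0.99N$ and $z_S>0$.

The proof is in Appendix C.8. After testing the empty set, Proposition 2.1(a) achieves the ratio $\min\{N,p\}$. Both exponents in (a) are therefore optimal.

## 4 The Reduction

### 4.1 Sumsets and Additive Hashes

We start from an additive form of satisfiability.

**Lemma 4.1 (Sumset problem).** A 3-CNF formula with $n_0$ clauses can be converted in polynomial time into nonempty sets $A_1,\dots,A_n\subseteq\mathbb F_2^n$, each of size at most $8$, such that the formula is satisfiable if and only if
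$$0\in A_1+\dots+A_n.$$
Here $n=O(n_0)$ is a power of two, and it can be made larger than any given constant.

The proof is in Appendix C.2. Partial sums have $n$ bits, so a small linear program cannot list their possible values. We will list their hashes instead, using the following published result.

**Theorem 4.2 (Guruswami, Umans and Vadhan, 2009, Theorem 3.3).** Let $E$ be an irreducible polynomial of degree $n\ge2$ over $\mathbb F_Q$, and let $h\ge2$ and $m\ge1$ be integers. For a polynomial $v$ over $\mathbb F_Q$ of degree less than $n$, and for $j\in\mathbb F_Q$, put
$$
H_j(v)=\big((v^{h^i}\bmod E)(j)\big)_{i=0}^{m-1}\in\mathbb F_Q^m .
$$
Then every set $R$ of at most $h^m$ such polynomials satisfies
$$
\sum_{j\in\mathbb F_Q}|H_j(R)|\ \ge\ \big(Q-(n-1)(h-1)m\big)\,|R| .
$$

For integers $s\ge1$ and $1\le m\le n$, we choose

$$
h=n^{5s},\qquad Q=n^{5s+5},\qquad \Sigma=\mathbb F_Q^m,\qquad K=h^m/4,\qquad \delta=n^{-3}. \tag{1}
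$$

Identify $\mathbb F_2^n$ with the polynomials of degree less than $n$ that have coefficients in $\mathbb F_2$. Since $h$ and $Q$ are powers of two, the maps $H_j:\mathbb F_2^n\to\Sigma$ are additive. Write $\mathbb E_j$ and $\Pr_j$ for a uniform $j\in\mathbb F_Q$. Theorem 4.2 gives

$$
\mathbb E_j|H_j(R)|\ge(1-\delta)|R|\qquad\text{whenever }|R|\le4K. \tag{2}
$$

The field and the polynomial $E$ can be constructed deterministically in polynomial time (Shoup, 1990).

**Lemma 4.3 (Properties of the hashes).**

- (a) If $\Lambda_j\subseteq\Sigma$ and $|\Lambda_j|\le K$ for every $j$, then fewer than $4K$ vectors $v$ satisfy $\Pr_j[H_j(v)\in\Lambda_j]\ge1/2$.
- (b) Let $\xi$ be a random element of $A\subseteq\mathbb F_2^n$, and let $R\subseteq A$ have size at most $4K$. There are maps $\phi_j:\Sigma\to A$ with
$$\mathbb E_j\Pr[\phi_j(H_j(\xi))\ne\xi]\le\Pr[\xi\notin R]+\delta .$$
- (c) If $v\ne0$, then $\Pr_j[H_j(v)=0]\le2\delta$.

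These are standard consequences of lossless expansion. Appendix C.3 proves them.

### 4.2 Local Distributions

Arrange $1,\dots,n$ as the leaves of a complete binary tree, and identify each node with the interval $I$ below it. Put $A_I=\sum_{i\in I}A_i$. Introduce a set $V$ of *labels*, namely

$$
Y_i\in A_i\quad(i\in[n]),\qquad Z_{I,j}\in\Sigma\quad(I\text{ a node},\ j\in\mathbb F_Q).
$$

The intended value of $Z_{I,j}$ is $H_j(\sum_{i\in I}Y_i)$. We impose the rules

$$
Z_{\{i\},j}=H_j(Y_i),\qquad Z_{I,j}=Z_{I',j}+Z_{I'',j},\qquad Z_{[n],j}=0, \tag{3}
$$

where $I',I''$ are the children of $I$. An assignment of values to $T\subseteq V$ is *legal* if it satisfies every rule whose labels all lie in $T$.

A *level-$t$ local distribution* specifies, for each $T$ with $|T|\le t$, a probability distribution on the legal assignments to $T$. These distributions must have consistent marginals. Thus an event involving at most $t$ labels has a well-defined probability, although no joint distribution on all of $V$ need exist. Call a value of a label *light* if its probability is less than $1/K$.

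**Lemma 4.4 (Concentration forces a solution).** Suppose that in some level-$5$ local distribution, every label takes a light value with probability at most $\delta$. Then $0\in A_1+\dots+A_n$.

*Sketch (full proof in App. C.4).* At each node, we find one label from which an actual partial sum can be decoded, consistently with most hashes at that node. The two children supply a partial sum that depends on two labels. Concentration confines this sum to a small set, so a single hash recovers it. This compression keeps the number of labels in use from growing as we climb the tree. ∎

### 4.3 Amplification by Conditioning

**Theorem 4.5 (Sparse or spread).** For every $\gamma\in(0,1/4)$ there are positive integers $c,c'$ with the following property. Given a sumset instance and an integer $m$ with $c\le m\le n$, put $M=n^{c'm}$. In time $M^{O(1)}$ one can construct a nonempty polytope
$$
\mathcal P=\{\lambda\in\mathbb R^M:\ \lambda\ge0,\ G\lambda=f\}
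$$
and an integer $k$ with $1\le k\le n^c\le M^\gamma$. The matrix $G$ has full row rank, the entries of $G$ and $f$ lie in $\{0,\pm1\}$, and:

- (i) every $\lambda\in\mathcal P$ has $\sum_i\lambda_i=k$;
- (ii) if $0\in A_{[n]}$, then $\mathcal P$ contains a $0/1$ vector;
- (iii) if $0\notin A_{[n]}$, then every $\lambda\in\mathcal P$ satisfies
$$
\sum_{i:\ \lambda_i\le M^{\gamma-1}}\lambda_i\ \ge\ M^{-\gamma},
$$
and hence has at least $M^{1-2\gamma}$ nonzero coordinates.

*Sketch (full proof in App. C.5).* Take the polytope of level-$(s+4)$ local distributions. On a negative instance, Lemma 4.4 supplies a label with many light values, even after conditioning on $s-1$ other labels. Branching $s$ times produces about $K^s$ positive coordinates. The total number of coordinates is about $|\Sigma|^{s+4}$, and the logarithms of these two numbers have ratio tending to one. ∎

## 5 Consequences for Linear Systems and Classifiers

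A weight vector $w$ classifies an example $(a,y)\in\mathbb Q^d\times\{\pm1\}$ correctly if $y\langle w,a\rangle>0$. Samples may contain repeated examples.

**Corollary 5.1 (Four optimal exponents).** Fix $\varepsilon\in(0,1/2)$. Each of the following distinctions is NP-hard.

- (a) **Sparsest nonnegative solution.** A feasible system $G\lambda=f$, $\lambda\ge0$ has $d$ variables and coefficients in $\{0,\pm1\}$. Either some solution has at most $d^\varepsilon$ nonzero entries, or every solution has at least $d^{1-\varepsilon}$.
- (b) **Smallest infeasible subsystem.** An infeasible system has at most $d^{1+\varepsilon}$ linear inequalities in $d$ variables. Either some subsystem of at most $d^\varepsilon$ inequalities is infeasible, or every $d$ of the inequalities are jointly feasible.
- (c) **Feature selection.** A sample in $\mathbb Q^d$ is separable. Either some separator has at most $d^\varepsilon$ nonzero weights, or every separator has at least $d^{1-\varepsilon}$.
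- (d) **Minimum error halfspace.** For a sample in $\mathbb Q^d$, either some $w$ makes at most $d^\varepsilon$ errors, or every $w$ makes at least $d^{1-\varepsilon}$.

The proof is in Appendix C.9. Each problem admits an $O(d)$ approximation. This is immediate for (a) and (c), follows from a basic Farkas certificate for (b), and follows for (d) by repeatedly deleting such certificates (see Amaldi and Kann, 1998). In (b), the negative case attains the Helly bound $d+1$ exactly.

## 6 Discussion

**Is this consistent with the greedy guarantee for coverage?** Yes. The $1-1/e$ guarantee of Chumpitaz-Flores et al. (2026) concerns average support over a supplied set of evaluation directions. Corollary 3.3 shows that, unless $P=NP$, no efficiently computed evaluation set or surrogate can turn it into a positive approximation ratio for the robust value. Checking the value gap after selection remains valid.

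**Can a larger radius compensate for the missing directions?** Not on these instances. Since $c_0=0$, every $z_S$ is proportional to $r$. A subset with value zero has value zero at every radius.

**When is sparse design still possible?** Proposition 2.1(a) is effective when $p$ is small, and enumeration works when $B^\star$ is constant. An additive tolerance also helps. Maurey's sampling argument (see Barman, 2015), applied to the dual multipliers, gives $B$ directions with value gap at most
$$r\,\max_i\|d_i\|_2\,\max_{x\in X}\|C^\top x\|_2/\sqrt B .$$
This bound depends on the scale of the data and makes no comparison with $B^\star$.

## 7 Conclusions

For robust linear programs, duality and blind block deletion already attain the worst case limits of efficient direction selection. The proof decodes concentrated local distributions through lossless hashing. It also settles the approximation exponent of four older problems on linear systems.

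---

# Supplementary Material

## A Related Work

### A.1 Scenario Selection

Goerigk and Khosravi (2023) give scenario reduction guarantees that depend on the geometry of the uncertainty set. Goerigk and Kurtz (2025) study the choice of scenarios that maximizes the restricted robust value, and prove it NP-hard. Lin et al. (2026) learn selection rules for two-stage problems. Chumpitaz-Flores et al. (2026) determine the approximability of a coverage surrogate, and give the dual sufficiency condition behind Proposition 2.1(a). The present results determine the approximability of preserving the value itself.

### A.2 Sparsity in Linear Systems

The problems in Corollary 5.1 were studied by Arora et al. (1997), Amaldi and Kann (1998), and Amaldi et al. (2003). Their reductions rely on probabilistically checkable proofs. They exclude factors up to $2^{\log^{1-\varepsilon}d}$, assuming that NP has no quasi-polynomial algorithms. Foster et al. (2015) obtain comparable bounds for sparse regression.

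OpenAI (2026) proves hardness within a fixed polynomial factor for closest vectors and nearest codewords. That reduction represents an assignment by indicator tables of polynomial evaluations and decodes sparse tables. This general plan influenced ours. Its unknowns range over the integers or a finite field, and its decoding uses power sums. Our unknowns are real and nonnegative, and our decoding is probabilistic. Lossless expansion allows the lists to be far larger than the number of tables, which is what a nearly linear gap requires here.

### A.3 Tools

Local distributions originate with Sherali and Adams (1990), and conditioning is a standard way to round them (Barak et al., 2011). Barto and Kozik (2022) obtain gaps without the PCP theorem by decoding locally consistent lists of constant size. The additive specialization of Theorem 4.2 is noted by Cheraghchi (2010). The spreading step in Appendix C.6 follows the use of dispersers for gap amplification by Umans (1999), whose problems have feasibility tests that are themselves intractable. The projection in Appendix C.7 is an integer version of the rank extractor of Gabizon and Raz (2008).

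## B Scope and Limitations

The results are worst case statements and do not predict behavior on particular data sets. The robust instances have polynomial encoding length, but some coefficients are exponentially large. In Theorem 3.1, the value gap is a $1/N$ fraction of the range of the objective. We do not prove the same thresholds for a constant fraction of that range. Lemma 4.4 uses nonnegativity, so Corollary 5.1(a) makes no claim about equations whose solutions have unrestricted signs.

## C Proofs

We use the following standard fact. A feasible rational linear system has a solution whose encoding length is bounded by a fixed polynomial in that of the system (Schrijver, 1986, Chapter 10). Hence one computable integer $\Omega$ of polynomial length bounds the $\ell_1$ norm of some solution of every feasible subsystem of a given system.

### C.1 Proof of Proposition 2.1

(a) Linear programming duality gives, in polynomial time, a point $u^\star\in U_{[N]}(r)$ with
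$$\min_{x\in X}(c_0+Cu^\star)^\top x=z_{[N]}.$$
Compute a basic optimal solution of
$$\min\Big\{\sum_i\alpha_i:\ \sum_i\alpha_id_i=u^\star,\ \alpha\ge0\Big\}.$$
Its value is at most $r$, and its support $S$ has at most $p$ elements. Thus $u^\star\in U_S(r)$, so $z_S\ge z_{[N]}$.

(b) Partition $[N]$ into $B+1$ blocks, each of size at least $\lfloor N/(B+1)\rfloor$. Some block misses a smallest sufficient subset, so its complement is sufficient. Test all the complements. ∎

### C.2 Proof of Lemma 4.1

For each Boolean variable, list the clauses that contain it, and create one coordinate for each consecutive pair in that list. There are at most $3n_0$ coordinates.

For each assignment to the variables of clause $i$ that satisfies the clause, place one vector in $A_i$. At a coordinate involving clause $i$, this vector records the value of the corresponding variable. It is zero elsewhere.

Each coordinate involves exactly two clauses. A choice of one vector from each $A_i$ therefore sums to zero exactly when the chosen assignments agree on every variable. Pad with zero coordinates and copies of $\{0\}$ to reach the required $n$. ∎

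### C.3 Proof of Lemma 4.3

(a) Suppose that $R$ consists of exactly $4K$ such vectors. For every $j$,
$$|H_j(R)|\le K+|\{v\in R:H_j(v)\notin\Lambda_j\}|.$$
The right side averages to at most $3K$. By (2) and $\delta\le1/8$, the left side averages to more than $3K$. This is a contradiction.

(b) Order $R=\{v_1,\dots,v_L\}$ so that $\pi_l=\Pr[\xi=v_l]$ is nonincreasing, and put $\pi_{L+1}=0$. Let $\phi_j$ return the first preimage in $R$ under $H_j$. If there is none, let it return a fixed element of $A$.

Among $v_1,\dots,v_l$, the number decoded incorrectly is
$$b_{j,l}=l-|H_j(\{v_1,\dots,v_l\})|.$$
By (2), $\mathbb E_jb_{j,l}\le\delta l$. Summation by parts gives
$$
\mathbb E_j\Pr[\xi\in R,\ \phi_j(H_j(\xi))\ne\xi]
=\sum_{l=1}^L(\pi_l-\pi_{l+1})\,\mathbb E_jb_{j,l}
\le\delta\sum_{l=1}^L\pi_l\le\delta .
$$

(c) Apply (2) to $R=\{0,v\}$. ∎

### C.4 Proof of Lemma 4.4

Define $e_0=0$ and $e_{l+1}=8e_l+3\delta$. We prove the following claim by induction.

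> For each node $I$ of height $l$, there is a function $\xi_I$ of a single label, with values in $A_I$, such that
> $$\mathbb E_j\Pr[Z_{I,j}\ne H_j(\xi_I)]\le e_l. \tag{4}$$

Neither the label nor the function depends on $j$. Each union bound below involves at most five labels for fixed $j$, so it takes place within one probability distribution.

At a leaf, take $\xi_{\{i\}}=Y_i$. Now let $I$ have children $I',I''$ that satisfy (4) with error $e=e_l$. Put
$$\xi=\xi_{I'}+\xi_{I''}\in A_I.$$
This is a function of at most two labels, and it has a well-defined law.

**Step 1: the sum agrees with most hashes.** Fix $j$. Consider the labels defining $\xi$ together with $Z_{I',j}$, $Z_{I'',j}$ and $Z_{I,j}$. If $Z_{I',j}=H_j(\xi_{I'})$ and $Z_{I'',j}=H_j(\xi_{I''})$, then (3) and additivity give $Z_{I,j}=H_j(\xi)$. Therefore
$$
\mathbb E_j\Pr[Z_{I,j}\ne H_j(\xi)]\le2e. \tag{5}
$$

**Step 2: the sum is concentrated.** Let $\Lambda_j$ be the set of values of $Z_{I,j}$ that are not light. Then $|\Lambda_j|\le K$ and $\Pr[Z_{I,j}\notin\Lambda_j]\le\delta$. By (5),
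$$\mathbb E_j\Pr[H_j(\xi)\notin\Lambda_j]\le2e+\delta.$$
Let
$$R=\{v\in A_I:\ \Pr\nolimits_j[H_j(v)\in\Lambda_j]\ge1/2\}.$$
Lemma 4.3(a) gives $|R|<4K$. Markov's inequality, applied to the law of $\xi$, gives $\Pr[\xi\notin R]\le4e+2\delta$.

**Step 3: one label recovers the sum.** Lemma 4.3(b) supplies maps $\phi_j:\Sigma\to A_I$ with
$$\mathbb E_j\Pr[\phi_j(H_j(\xi))\ne\xi]\le4e+3\delta.$$
Combining this with (5) gives
$$\mathbb E_j\Pr[\phi_j(Z_{I,j})\ne\xi]\le6e+3\delta.$$
Choose $j_0$ whose term is at most the average, and set $\xi_I=\phi_{j_0}(Z_{I,j_0})$. For every $j$, a union bound on at most four labels gives
$$
\Pr[Z_{I,j}\ne H_j(\xi_I)]\le\Pr[Z_{I,j}\ne H_j(\xi)]+\Pr[\xi_I\ne\xi].
$$
The right side averages to at most $8e+3\delta$. This proves the claim.

**The root.** The root has height $\log_2n$, and
$$e_{\log_2n}=\tfrac37\,\delta\,(n^3-1)<\tfrac37.$$
Since $Z_{[n],j}=0$ with probability one, (4) reads
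$$\mathbb E_j\Pr[H_j(\xi_{[n]})\ne0]<\tfrac37.$$
If $0\notin A_{[n]}$, then $\xi_{[n]}$ is never zero. By Lemma 4.3(c), the same quantity is then at least $1-2\delta\ge3/4$. Hence $0\in A_{[n]}$. ∎

### C.5 Proof of Theorem 4.5

Use the parameters (1) with
$$
s=\lceil8/\gamma\rceil,\qquad t=s+4,\qquad c=(5s+7)t,\qquad c'=5(s+3)^2 .
$$

**Construction.** Introduce a variable $\lambda_{T,\omega}\ge0$ for every $T\subseteq V$ with $|T|\le t$ and every legal assignment $\omega$ to $T$. Impose $\lambda_{\emptyset,\emptyset}=1$ and
$$
\sum_{\omega'}\lambda_{T\cup\{v\},\omega'}=\lambda_{T,\omega}\qquad(|T|<t,\ v\notin T),
$$
where $\omega'$ runs over the legal extensions of $\omega$. Restrictions of legal assignments are legal. The solutions are therefore exactly the level-$t$ local distributions.

Let $k$ be the number of sets $T$ with $|T|\le t$. Each distribution has total mass one, which proves (i).

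**Size.** We have
$$|V|+1=n+1+(2n-1)Q\le2nQ\le n^{5s+7}.$$
Since $c\le m$ and $c'\ge1/\gamma$, it follows that
$$k\le(|V|+1)^t\le n^c\le n^m\le M^\gamma.$$
Every label has at most $|\Sigma|$ values, so the number of variables is at most
$$
k|\Sigma|^t\le n^{c+5(s+1)(s+4)m}\le n^{c'm}=M.
$$
Add variables constrained to be zero until there are exactly $M$. Also, $K\ge n^{5(s-1)m}$, so
$$
K^s\ge M^{((s-1)/(s+3))^2}\ge M^{1-\gamma},
\qquad
\delta^s=n^{-3s}\ge n^{-c}\ge M^{-\gamma}. \tag{6}
$$

**Positive instances.** Choose $y_i\in A_i$ with sum zero. Set $Y_i=y_i$ and $Z_{I,j}=H_j(\sum_{i\in I}y_i)$. This assignment satisfies (3). The indicators of its restrictions form a $0/1$ solution, which proves (ii).

**Negative instances.** Let $\lambda$ be any solution. Suppose that $|T|\le s-1$ and $\lambda_{T,\omega}>0$. For each $T'$ with $|T'|\le5$, condition the distribution on $T\cup T'$ on $\omega$, and take its marginal on $T'$. This is possible because $|T\cup T'|\le t$. The result is a level-$5$ local distribution.

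By Lemma 4.4, some label $v(T,\omega)$ has conditional probability greater than $\delta$ of taking a value that is light in this conditional distribution. This label is not in $T$, since the labels in $T$ are constant after conditioning.

Let $\mathcal L_0$ contain only the empty assignment. For $l<s$, obtain $\mathcal L_{l+1}$ by extending each $(T,\omega)\in\mathcal L_l$ by every light value of $v(T,\omega)$ that has positive conditional probability. Induction on $l$ gives three properties.

1. Different branches disagree on a shared label, so they index different coordinates of $\lambda$.
2. Every member of $\mathcal L_l$ has $0<\lambda_{T,\omega}\le K^{-l}$.
3. The coordinates indexed by $\mathcal L_l$ sum to at least $\delta^l$.

Taking $l=s$ and applying (6) proves (iii).

**Nonemptiness and rank.** Test feasibility by linear programming. If the system is infeasible, the sumset instance is negative. In that case, replace the system by $\lambda_1=\dots=\lambda_M$ and $\sum_i\lambda_i=1$, and put $k=1$. This system satisfies (i) and (iii). Finally, delete redundant equations. All steps take time $M^{O(1)}$. ∎

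### C.6 Proof of Theorem 3.1

Choose positive integers $a,b$ and a constant $\gamma$ with
$$
\kappa-\varepsilon/2<b/a<\kappa,\qquad 0<\gamma<\min\{\kappa-b/a,\ \varepsilon/4\}.
$$
Apply Theorem 4.5 with $m=c$. By Bertrand's postulate, there is a prime $\ell$ such that $N=\ell^a$ satisfies $M\le N\le4^aM$. For large instances, $\ell>a$. Add coordinates constrained to be zero, so that $\mathcal P\subset\mathbb R^N$ and $G$ still has full row rank. Index the coordinates by $\mathbb F_\ell^a$.

**The spreading matrix.** Let $W$ be the transition matrix of $b$ steps of the random walk on $\mathbb F_\ell^a$ whose increment is $(\theta,\theta^2,\dots,\theta^a)$, with $\theta$ uniform in $\mathbb F_\ell$. This matrix is doubly stochastic and has at most $\ell^b$ nonzero entries in each column.

Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.38) states that a polynomial $g$ over $\mathbb F_\ell$ of degree $e$, with $1\le e<\ell$, satisfies
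$$\Big|\sum_{\theta\in\mathbb F_\ell}\exp(2\pi\mathrm i\,g(\theta)/\ell)\Big|\le(e-1)\sqrt\ell.$$
The additive characters form an orthogonal eigenbasis of $W$. Consequently,
$$
\|Wv\|_2^2\le a^{2b}N^{-b/a}\|v\|_2^2\qquad\text{for }v\perp\mathbf 1. \tag{7}
$$

**The robust program.** Put
$$
X_0=\{x\in[0,1]^N:\ \langle x,W\lambda\rangle\ge k/N\ \text{ for all }\lambda\in\mathcal P\}.
$$
By duality, $X_0$ is the projection of the bounded polyhedron
$$
X=\{(x,y):\ 0\le x\le\mathbf 1,\ \ G^\top y\le W^\top x,\ \ \langle f,y\rangle\ge k/N,\ \ \|y\|_\infty\le N!\}.
$$
The last constraint excludes no $x$. Indeed, a basic optimal dual solution solves a nonsingular system of order at most $N$, with coefficients in $\{0,\pm1\}$ and right side entries in $[0,1]$. Cramer's rule bounds its entries by $N!$.

Take the standard basis as the dictionary, radius $r=N$, and objective $\langle u,x\rangle$. Then $z_\emptyset=0$, and for $S\ne\emptyset$,
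$$z_S=N\min_{x\in X_0}\max_{i\in S}x_i.$$

By (i), $W\lambda$ has total mass $k$ for every $\lambda\in\mathcal P$. Hence $\mathbf 1/N\in X_0$, and $z_S\le1$ for all $S$. If $S$ contains the support of $W\lambda$ for some $\lambda\in\mathcal P$, then every $x\in X_0$ satisfies
$$k/N\le\langle x,W\lambda\rangle\le k\max_{i\in S}x_i,$$
so $z_S=1$. Since $\mathcal P$ is nonempty, the instance is normalized.

**Positive instances.** For the $0/1$ vector in (ii), the support of $W\lambda$ has size at most $k\ell^b\le N^{\gamma+b/a}\le N^\kappa$. This support is sufficient.

**Negative instances.** Fix $\lambda\in\mathcal P$. Obtain $\lambda'$ by setting to zero all coordinates larger than $M^{\gamma-1}$. By (iii),
$$\beta:=\sum_i\lambda'_i\ge M^{-\gamma},\qquad\|\lambda'\|_2^2\le\beta M^{\gamma-1}.$$
Applying (7) to $\lambda'-(\beta/N)\mathbf 1$ gives
$$
\|W\lambda'-(\beta/N)\mathbf 1\|_2^2\le a^{2b}N^{-b/a}\beta M^{\gamma-1}.
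$$
The number of indices with $(W\lambda')_i<\beta/(2N)$ is therefore at most
$$
4a^{2b}N^{2-b/a}M^{2\gamma-1}=O(N^{1-b/a+2\gamma})=o(N^{1-\kappa+\varepsilon}).
$$
This bound is uniform in $\lambda$.

Now let $D=[N]\setminus S$ have size at least $N^{1-\kappa+\varepsilon}$. For large $N$, at least half of the indices in $D$ satisfy $(W\lambda)_i\ge(W\lambda')_i\ge\beta/(2N)$. Moreover, $|D|\ge N^\varepsilon\ge4M^{2\gamma}$. Hence
$$
\langle\mathbf 1_D,W\lambda\rangle\ge\frac{|D|M^{-\gamma}}{4N}\ge\frac{M^\gamma}{N}\ge\frac kN .
$$
This holds for every $\lambda\in\mathcal P$, so $\mathbf 1_D\in X_0$. That vector vanishes on $S$, and therefore $z_S=0$. ∎

### C.7 Proof of Theorem 3.2

Apply Theorem 4.5 with $\gamma=\varepsilon/10$ and $m=c$. Put $N=M$ and $p=\lfloor M^{1-2\gamma}\rfloor$. For large $M$, we have $k\le p^\varepsilon$ and $N\le p^{1+\varepsilon}$.

Let $G$ have $\rho\le M$ rows and columns $G_1,\dots,G_M$. Put $v_i=kG_i-f$. These are integer vectors with entries of magnitude at most $2M$. For a probability vector $\pi$,
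$$
\sum_i\pi_iv_i=0\iff k\pi\in\mathcal P. \tag{8}
$$

**The projection.** Set $\tau=(2M^3)^M+1$. Let $\Pi$ be the $(p-1)\times\rho$ matrix with entries $\Pi_{ij}=\tau^{ij}$. Its encoding length is polynomial in $M$. We claim that $\Pi$ is injective on the span of any $p-1$ of the $v_i$.

Let the columns of a $\rho\times e$ matrix $L$ be linearly independent vectors among the $v_i$, where $1\le e\le p-1$. For an indeterminate $\theta$, the Cauchy–Binet formula gives
$$
g(\theta):=\det\big((\theta^{ij})_{i\le e,\,j\le\rho}\,L\big)
=\sum_{|J|=e}\det(\theta^{ij})_{i\le e,\,j\in J}\ \det L_J ,
$$
where $L_J$ consists of the rows indexed by $J$. For $J=\{j_1<\dots<j_e\}$, the rearrangement inequality shows that the first factor is monic of degree $\sum_l l\,j_l$.

Scan the rows of $L$ from last to first, keeping each row that increases the rank. The resulting set $J$ is coordinatewise largest among those with $\det L_J\ne0$. It is therefore the only nonzero term of maximum degree, and $g\ne0$.

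The coefficients of $g$ are integers whose absolute values sum to at most
$$\binom\rho e\,e!\cdot e!\,(2M)^e\le(2M^3)^M<\tau.$$
The leading term thus dominates at $\theta=\tau$, so $g(\tau)\ne0$. Hence $\Pi L$ has rank $e$, which proves the claim.

**The robust program.** Consider the inequalities
$$
\langle\Pi v_i,y\rangle\le-1\qquad(i\in[N]) \tag{9}
$$
in $p-1$ variables. By strict separation, the subsystem indexed by $S$ is infeasible exactly when $0\in\operatorname{conv}\{\Pi v_i:i\in S\}$. Let $\Omega$ bound a solution of every feasible subsystem. Take
$$d_i=(1,\ \Omega\,\Pi v_i),$$
with $X$, $C$, $c_0$ and $r$ as in the statement.

The point $x=(1,0)$ shows that $z_S\le1$, and clearly $z_S\ge0$. If the subsystem indexed by $S$ is feasible, the point $x=(1,y/\Omega)$ gives $z_S=0$. If it is infeasible, a convex combination of the $d_i$ with $i\in S$ equals $(1,0)$, so $z_S=1$.

By (i) and (8), the support of every $\lambda\in\mathcal P$ has value one. Thus the instance is normalized, and a positive instance has a sufficient subset of size $k$.

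On a negative instance, suppose that $|S|\le p-1$ and $z_S=1$. Injectivity of $\Pi$ and (8) give a point of $\mathcal P$ supported on $S$. This contradicts (iii).

**The ETH statement.** Use $m=\lceil\sqrt n\,\rceil$ instead. Then $M=2^{O(\sqrt n\log n)}$ and, for large $n$,
$$k\le n^c\le(\log p)^{2c}.$$
An algorithm running in time $M^{O(1)}$ would decide formulas with $n_0$ clauses in time $2^{o(n_0)}$. By the sparsification lemma of Impagliazzo et al. (2001), ETH excludes this. ∎

### C.8 Proof of Corollary 3.3

Apply Theorem 3.1 with $\kappa=\varepsilon/2$, and with $\varepsilon/4$ in place of $\varepsilon$. Positive instances have $B^\star\le N^{\varepsilon/2}$. On large negative instances, every subset of size at most $0.99N$ has value zero, so $B^\star>0.99N$. The ratio between these bounds exceeds $N^{1-\varepsilon}=p^{1-\varepsilon}$, which proves (a).

For (b), run the proposed algorithm up to its time bound. Accept if it returns $S$ with $|S|\le0.99N$ and $z_S>0$. This test takes polynomial time and distinguishes the two cases. ∎

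### C.9 Proof of Corollary 5.1

Part (a) is Theorem 4.5 with $\gamma=\varepsilon/10$ and $m=c$. Part (b) is the system (9), with $d=p-1$ and with $\varepsilon/2$ in place of $\varepsilon$.

For (c) and (d), use the system from (a). On a negative instance, no point of $\mathcal P$ is supported on a set $S$ with $|S|<M^{1-2\gamma}$. For each such $S$, Farkas' lemma gives $y$ with
$$
\langle f,y\rangle=1,\qquad\langle G_i,y\rangle\le0\quad(i\in S),\qquad\|y\|_1\le\Omega,
$$
where $\Omega$ has polynomial length and does not depend on $S$. Put $\zeta=1/((M+2)\Omega)$. In the weights $w=(\lambda,w_0)\in\mathbb R^{M+1}$, impose
$$
w_0>0,\qquad\lambda_i>-\zeta w_0\quad(i\in[M]),\qquad\|G\lambda-w_0f\|_\infty<\zeta w_0. \tag{10}
$$
This is a list of strict homogeneous linear inequalities, so it is a sample in dimension $d=M+1$. Every $(\lambda,1)$ with $\lambda\in\mathcal P$ separates it.

We claim that on a negative instance, every solution of (10) has at least $M^{1-2\gamma}$ indices with $\lambda_i\ge\zeta w_0$. Scale to $w_0=1$, and let $S$ be the set of these indices. If $S$ were smaller, its certificate $y$ would give
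$$
1=\langle f-G\lambda,y\rangle+\sum_i\lambda_i\langle G_i,y\rangle\le\zeta\Omega+M\zeta\Omega<1 .
$$
Here the terms with $i\in S$ are nonpositive, and the others have $|\lambda_i|<\zeta$. This contradiction proves the claim. A positive instance has a separator with $k+1$ nonzero weights, so (c) follows.

For (d), repeat each example in (10) $M$ times. Add one example expressing $\lambda_i<\zeta w_0$ for each $i$. On a positive instance, the $0/1$ solution makes $k\le M^\gamma$ errors. On a negative instance, a weight vector that violates (10) makes at least $M$ errors. One that satisfies (10) makes at least $M^{1-2\gamma}$ errors by the claim. ∎
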